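# The Price of Confidence in Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounds of Chaudhuri and Dasgupta for the $k$-nearest neighbor rule hold in every separable metric space, but they reach confidence $1-\delta$ by multiplying the sample size by $\log(1/\delta)$. We determine how much of this factor is necessary. For distributions whose effective boundary $\partial_{p,\Delta}$ has no mass, $k$-NN needs order $\log(1/\delta)/(p\Delta^2)$ examples to reach a fixed accuracy, whereas the best learner needs order $1/(p\Delta^2)+\log(1/\delta)/(p\Delta)$. We also find the minimax dependence on $\delta$ under their smoothness and margin conditions. In Hilbert space it involves exponents that occur in no fixed dimension. The lower bounds hide the labeling in the position of a rare training point. The upper bounds come from adding noise to the labels and validating.

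## 1 Introduction

We consider a random pair $(X,Y)$, where $X$ has law $\mu$ on a separable metric space $(\mathcal X,\rho)$ and $Y\in\{0,1\}$ has conditional mean $\eta(X)$. A learner sees $n$ independent copies and returns a classifier $h$. Its *excess risk* $\mathcal E(h)$ is its error probability minus that of the Bayes rule $g=1(\eta\ge1/2)$. We want $\mathcal E(h)$ to be small with probability $1-\delta$. Throughout, $\delta\le 1/16$ and
$$\ell=\ln(1/\delta).$$

Chaudhuri and Dasgupta [CD14] analyzed the $k$-nearest neighbor rule $g_{n,k}$ by measuring balls through their probability mass. Their main theorem bounds its disagreement with $g$, and hence its excess risk, by $\delta+\mu(\partial_{p,\Delta})$. Here $\partial_{p,\Delta}$ is an *effective boundary*, with $p\approx k/n$ and $\Delta\approx\sqrt{\ell/k}$. Under a smoothness exponent $\alpha$ and a margin exponent $\beta$, the disagreement is at most $\delta+O((\ell/n)^{\alpha\beta/(2\alpha+1)})$.

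In both bounds, confidence replaces $n$ by $n/\ell$. In VC theory, by comparison, its cost is merely added to the sample size. We ask which behavior is correct under the assumptions of [CD14]. In general, neither is.

### 1.1 Previous work on high-probability rates

The expected risk bound of [CD14] matches the lower bound of Audibert and Tsybakov [AT07] for Hölder classes, which covers the range $\alpha\beta\le1$. Smoothness with respect to mass was developed further in [DGW18, GW21], where the rates are for expected risk.

Kerkyacharian et al. [KTTPK14] found the optimal dependence on $\delta$ for classes defined by entropy conditions. It is an additive term $(\ell/n)^{(\beta+1)/(\beta+2)}$, whatever the smoothness. Ma, Verchand and Samworth [MVS24] give a general theory of high-probability lower bounds. In several of their examples, the answer is the minimax risk plus the cost of testing two hypotheses. Our classes in Hilbert space do not follow this pattern.

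Points that are neighbors of many others are called *hubs* [RNI10]. They underlie known failures of nearest neighbor consistency [CG06, GPWW26], and Stone's cone argument [S77] limits them in fixed dimension. Rare examples that reveal a secret have been used to separate computational from statistical sample complexity [DGR99]. Our learner combines label randomization [B00], selection among perturbed fits [TK99], and pairwise comparisons of the kind used in [K06].

### 1.2 Two illustrative examples

Put a hub of mass $p$ at the origin, with $\eta=1/2+\Delta$. Surround it with many light *queries* of label 1, each closer to the hub than to anything else. With probability about $e^{-cnp\Delta^2}$ the labels at the hub lean the wrong way, and $k$-NN then errs at nearly all queries at once. This explains the factor $\ell$. A better learner would try both answers for the hub and check them on held-out data.

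Now give the queries arbitrary labels $\sigma$. Each query sees a neighborhood of mass $p$ that is perfectly balanced, except for a *key* of mass about $p\Delta$ that tips it the right way. In high dimension two keys serve all the queries, because their positions can encode $\sigma$. With probability about $e^{-cnp\Delta}$ neither key is sampled. Nothing then links the labels of different queries, and every learner fails.

We show that, up to constants, the second obstruction is the worst one.

### 1.3 Results of this paper

- For $k$-NN, the value $\Delta\approx\sqrt{\ell/k}$ cannot be improved.
- Another rule achieves $\Delta\approx1/\sqrt k+\ell/k$ in the excess risk bound, and no learner improves on either term.
- We find the minimax rates, including their dependence on $\delta$, for both smoothness conditions of [CD14], in $\mathbb R^d$ and in Hilbert space. There are no logarithmic gaps.
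- When $\alpha\beta<1$, one rule with no parameters attains all these rates. When $\alpha\beta\ge1$, $k$-NN is optimal under the weaker smoothness condition.

## 2 Definitions and results

A learner may be randomized. It knows the space and the parameters of the class, but not $\mu$ or its support. As in [CD14], $g_{n,k}$ breaks distance ties by index. We write $\mathbb H$ for separable infinite-dimensional Hilbert space. Proofs are in the appendix.

### 2.1 Definitions

**Balls and averages.** Let $B^o(x,r)$ and $B(x,r)$ be the open and closed balls. The radius $r_p(x)=\inf\{r:\mu(B(x,r))\ge p\}$ satisfies
$$\mu(B^o(x,r_p(x)))\le p\le\mu(B(x,r_p(x))).$$
Put $f=\eta-1/2$, and let $f(A)$ be the $\mu$-average of $f$ over $A$. Then $\mathcal E(h)=2\int_{h\ne g}|f|\,d\mu$.

**The effective boundary.** Call $x\in\operatorname{supp}\mu$ *interior* if $f(x)\neq0$ and
$$\operatorname{sign}(f(x))\,f(B(x,r))\ge\Delta$$
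for all $r\le r_p(x)$ with $\mu(B(x,r))>0$. The remaining points of $\mathcal X$ form $\partial_{p,\Delta}$. Let $\mathcal P_{p,\Delta}$ be the class of distributions with $\mu(\partial_{p,\Delta})=0$.

### 2.2 Two lower bounds

The first applies to every learner, even with noiseless labels.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose $p\le1/4$, $\Delta\le1/10$ and*
$$n\le c\Big(\frac1{p\Delta^2}+\frac{\ell}{p\Delta}\Big).$$
*Then for every learner on $\mathbb H$ there is a distribution in $\mathcal P_{p,\Delta}$, with zero Bayes risk, under which $\Pr(\mathcal E\ge1/16)>\delta$.*

The second is specific to nearest neighbor votes.

**Theorem 2.** *Let $p,\Delta\le1/4$ and $n\ge2$. There is a distribution in $\mathcal P_{p,\Delta}$ on $\mathbb R^{O(\log n)}$ such that, for each $k$,*
$$\Pr(\mathcal E(g_{n,k})\ge1/8)\ge2^{-8}e^{-22np\Delta^2}.$$
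*Moreover, with probability at least $(\Delta^2/4)e^{-22np\Delta^2}$, there is a set of mass at least $1/8$ on which $\eta=1$ and $g_{n,k}=0$ for all $k$.*

The last statement covers every method of choosing $k$ from the data or separately at each query.

### 2.3 A matching upper bound

Split $3n$ examples into three equal parts: points $U_1,\dots,U_n$ whose labels are discarded, pairs $(X_i,Y_i)$, and a validation set. In round $j=1,2,\dots$, do the following.

1. Draw $k$ uniformly from $\{1,\dots,n\}$ and $G\sim N(0,I_n)$, afresh.
2. Let $B_x$ be the smallest closed ball about $x$ containing at least $k$ of the $U_i$, and set
$$h_j(x)=1\Big(\sum_{i:X_i\in B_x}(Y_i-\tfrac12+G_i)\ge0\Big).$$
3. The first incumbent is $h_1$. For $j\ge2$, replace the incumbent $h$ by $h_j$ if
$$\widehat R(h)-\widehat R(h_j)>2\sqrt{\widehat D\lambda_j}+4\lambda_j,\qquad\lambda_j=\frac{3\ln j}{n}.$$
Here $\widehat R$ is validation error, and $\widehat D$ is the fraction of validation points at which $h\ne h_j$.

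No replacement is possible once $4\lambda_j\ge1$. Let $\widehat h$ be the final incumbent. For a given $\delta$, our guarantees also hold if the loop is stopped after $O(n/\delta^3)$ rounds.

**Theorem 3.** *Take any distribution on a separable metric space, any positive integer $k\le n/2$, and any $0<\gamma<1$. With probability at least $1-5\delta$,*
$$\mathcal E(\widehat h)\le\mu(\partial_{p,\Delta})+\gamma+c\sqrt{\frac{\ln(n/\delta)}n},$$
*where $c$ is an absolute constant and*
$$p=\frac{2k}n,\qquad\Delta=32\max\Big(\sqrt{\frac{8\ln(2/\gamma)}k},\ \frac\ell k\Big).$$

Unlike Theorem 1 of [CD14], this bounds only the excess risk, not the disagreement with $g$.

**Corollary 4.** *Let $p\le1/4$, $\Delta\le1/10$ and $\delta\le2^{-11}$. On $\mathbb H$, the sample size needed to guarantee $\Pr(\mathcal E>1/20)\le\delta$ throughout $\mathcal P_{p,\Delta}$ is*
$$\Theta\Big(\frac1{p\Delta^2}+\frac\ell{p\Delta}\Big)\ \text{ for the best learner},\qquad\Theta\Big(\frac\ell{p\Delta^2}\Big)\ \text{ for the best $k$-NN rule}.$$

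The lower bounds are Theorems 1 and 2. For the upper bounds, take $k=\lfloor np/2\rfloor$ in Theorem 3 (with $\gamma=1/40$ and $\delta/5$ in place of $\delta$) and in [CD14, Theorem 1].

### 2.4 Smoothness and margin bounds

Fix $\alpha>0$, $\beta\ge0$ and $L,C>0$. Assume the margin condition $\mu(|f|\le s)\le Cs^\beta$ for all $s>0$. Adding one of the two smoothness conditions of [CD14] gives the classes
$$\begin{aligned}
\mathcal P_{\rm avg}:&\quad|f(B(x,r))-f(x)|\le L\,\mu(B^o(x,r))^\alpha &&(x\in\operatorname{supp}\mu,\ r>0),\\
\mathcal P_{\rm pt}:&\quad|f(x')-f(x)|\le L\,\mu(B^o(x,\rho(x,x')))^\alpha &&(x,x'\in\operatorname{supp}\mu).
\end{aligned}$$
We impose the second condition only on the support. It implies the first, which is the one used in the proofs of [CD14].

The class $\mathcal P_{\rm pt}$ degenerates when $\alpha\beta>1$. Applying the margin condition to $B(x,r_p(x))$ gives $p\le C(|f(x)|+Lp^\alpha)^\beta$, and a small fixed $p$ then bounds $|f|$ away from zero. In that situation [CD14] obtain exponential rates. We therefore consider $\mathcal P_{\rm pt}$ only for $\alpha\beta\le1$.

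Let $\mathcal M(n,\delta)$ be the infimum of those $\epsilon$ for which some learner has $\Pr(\mathcal E>\epsilon)\le\delta$ throughout the class.

**Theorem 5.** *Let $L,C$ be sufficiently large in terms of $\alpha,\beta$. For all $n$ and $e^{-n}\le\delta\le1/16$,*
$$\mathcal M(n,\delta)\asymp\Big(n^{-\alpha/(2\alpha+1)}+(\ell/n)^{\kappa}\Big)^{\beta+1},$$
*where $\kappa$ is as follows.*

| Space | Class | Range | $\kappa$ |
|---|---|---|---|
| $\mathbb H$ | $\mathcal P_{\rm avg}$ | $\alpha\beta\le1$ | $\min\big(\frac1{\beta+2},\frac\alpha{\alpha+1}\big)$ |
| $\mathbb H$ | $\mathcal P_{\rm pt}$ | $\alpha\beta\le1$ | $\min\big(\frac1{\beta+2},\alpha\big)$ |
| $\mathbb R^d$ | either | $\alpha\beta\le1$ | $\frac1{\beta+2}$ |
| $\mathbb H$ or $\mathbb R^d$ | $\mathcal P_{\rm avg}$ | $\alpha\beta\ge1$ | $\frac\alpha{2\alpha+1}$ |

*The constants depend on $\alpha,\beta,L,C$, and in the third row on $d$. The upper bounds hold for all $L,C$, and those for $\mathbb H$ hold in every separable metric space. They are attained by $\widehat h$ when $\alpha\beta<1$ and by $k$-NN when $\alpha\beta\ge1$. For the loss $\mu(h\ne g)$, the same statements hold with outer exponent $\beta$.*

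**Theorem 6.** *In the setting of Theorem 5 on $\mathbb H$, the best guarantee for $g_{n,k}$, over all $k$, has order $(\ell/n)^{\alpha(\beta+1)/(2\alpha+1)}$ for both classes. If $\delta\le n^{-2}$ and $n$ is large, the lower bound persists when $k$ may depend on the sample and the query.*

For instance, let $\alpha=1/4$ and $\beta=1$. The guarantee for $k$-NN on $\mathbb H$ is $(\ell/n)^{1/3}$. The optimum is $n^{-1/3}$ plus a confidence term. That term is $(\ell/n)^{2/5}$ for $\mathcal P_{\rm avg}$, $(\ell/n)^{1/2}$ for $\mathcal P_{\rm pt}$, and $(\ell/n)^{2/3}$ in fixed dimension.

The last row of Theorem 5, at $\delta=1/16$, also shows that the expected risk bound of [CD14] is minimax over $\mathcal P_{\rm avg}$ when $\alpha\beta>1$, already on the line.

Our key constructions use dimension proportional to $n$. We do not determine the minimax rates when the dimension grows more slowly.

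## Appendix: Analysis

Positive constants $c$ may change from line to line. Three standard inequalities, (I1)–(I3), are stated in Section A.8.

### A.1 A testing lemma

**Lemma 7.** *Let $P_\sigma$, $\sigma\in\{\pm1\}^M$, have fixed atoms $x_1,\dots,x_M$ (the queries), each of mass $w/M$. Suppose $f(x_i)$ depends only on $\sigma_i$ and has sign $\sigma_i$. Assume one of the following.*

*(a) Flipping any one $\sigma_i$ changes the law of the sample by at most $1/4$ in total variation.*

*(b) $M=1$, and the two laws of the sample have Kullback–Leibler divergence at most $\ell/4$.*

*(c) $M=2n$. Off the queries, $P_\sigma$ is the sum of a measure independent of $\sigma$ and a measure (the key) of mass $q\le\min(1/2,\ell/4n)$.*

*Then for every learner there is a $\sigma$ under which, with probability greater than $\delta$, it disagrees with $g$ on queries of total mass at least $w/8$.*

*Proof.* Draw $\sigma$ uniformly.

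(a) Each query is misclassified with probability at least $3/8$. The misclassified fraction is therefore at least $1/8$ with probability at least $2/7$.

(b) By the Bretagnolle–Huber inequality [T09, Section 2.4], the error probability is at least $\frac14e^{-\ell/4}>\delta$.

(c) With probability $(1-q)^n\ge e^{-2nq}\ge\sqrt\delta$, no example comes from the key. Given this event and the sample, the signs of the unsampled queries are independent and uniform. There are at least $n$ of these queries, so with conditional probability at least $1/2$ the learner errs on $n/2$ or more. Finally, $\sqrt\delta/2>\delta$. ∎

We will use that the Kullback–Leibler divergence of Bernoulli$(a)$ from Bernoulli$(b)$ is at most their $\chi^2$ divergence, $(a-b)^2/(b(1-b))$. For parameters $1/2\pm t$ with $t\le1/4$, this is at most $22t^2$.

### A.2 Proof of Theorem 1

It suffices to treat the two terms separately. Both constructions have the same shape.

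The queries are $x_i=(Ae_i,0)$, with total mass $w=1/2$ and $f(x_i)=\sigma_i/2$. The other atoms form two clusters indexed by $s=\pm1$. Cluster $s$ has mass $(1-w)/2$ and $f=s/2$, and it stays within bounded distance of $(0,sH)$ as $A\to\infty$, where $H=A/2$.

Take $A$ large. A cluster point is then closer to all of its own cluster than to any other atom, so it is interior. A query is closer to both clusters than to any other query. Call the cluster atoms nearest to $x_i$ its *shell*. The query is interior provided that its shell has mass at least $p$ and $\sigma_if(\text{shell})\ge\Delta$.

**The term $\ell/(p\Delta)$.** Use $M=2n$ queries in $\mathbb R^M\times\mathbb R$. Cluster $s$ consists of three atoms:

- $z_s=(s\sigma,\,sH)$, of mass $2p\Delta$;
- $c_s=(0,\,s\sqrt{H^2+M-2A})$, of mass $p(1-2\Delta)/2$;
- $b_s=(0,\,s\sqrt{H^2+M+2A})$, carrying the remaining mass.

The squared distance from $x_i$ to each of $c_+,c_-,z_{\sigma_i}$ is $A^2+H^2+M-2A$. To each of the other three atoms it is larger by $4A$. So the shell has mass exactly $p$, and the average of $f$ over it is $\sigma_i\Delta$.

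Off the queries, only $z_\pm$ depend on $\sigma$. Lemma 7(c) applies with $q=4p\Delta$ whenever $n\le\ell/(16p\Delta)$, and it gives $\mathcal E\ge1/16$.

**The term $1/(p\Delta^2)$.** Let $N=\lfloor1/(4p)\rfloor$ and $M=\lfloor1/(100\Delta^2)\rfloor$. Use $NM$ queries, and divide their coordinates into $N$ groups of size $M$. For each group $I$ and each $\omega\in\{\pm1\}^I$, extended by zeros, place an atom at $(\omega,sH)$ with mass
$$\frac{2^{-M}}{4N}\Big(1+\frac s2\sin\frac{\langle\omega,\sigma\rangle}{\sqrt M}\Big).$$
Each cluster has mass $1/4$, because the sine is odd.

For $i\in I$, the shell of $x_i$ consists of the atoms of group $I$ with $\omega_i=1$, in both clusters. Its mass is $1/(4N)\ge p$. Averaging over the other coordinates of $\omega$ gives
$$\sigma_if(\text{shell})=\frac14\sin\frac1{\sqrt M}\,\cos^{M-1}\frac1{\sqrt M}\ge\frac1{10\sqrt M}\ge\Delta.$$

Flipping $\sigma_i$ has two effects. First, it changes the label on mass $1/(2NM)$. Second, within one group, of mass $1/(2N)$, it changes $\Pr(s=1\mid\omega)\in[1/4,3/4]$ by at most $1/(2\sqrt M)$. The second change has divergence at most $2/(3NM)$ per example. By the triangle and Pinsker inequalities, the law of the sample moves by at most
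$$\frac n{2NM}+\sqrt{\frac n{3NM}}.$$
This is below $1/4$ for $n\le NM/12$. Since $NM\ge1/(1600p\Delta^2)$, Lemma 7(a) finishes the proof. ∎

### A.3 Proof of Theorem 2

Choose $2n$ unit vectors, orthogonal to a unit vector $e_0$ and at mutual distance at least $1.1$. Normalized random sign vectors achieve this in dimension $O(\log n)$. These are the queries.

**Lemma 8.** *Suppose $\mu$ is carried by the queries, the origin, and finitely many points of the segment $(0,e_0/10]$. The origin has mass $p$ and $f=t\in(0,1/4]$, while $f\le-t$ on the segment. Suppose that, with probability at least $1/2$, an example lies on the segment and has label 0.*

*Then for each $k$, with probability at least $2^{-8}e^{-22npt^2}$, the rule $g_{n,k}$ vanishes at all unsampled queries. With probability at least $(t^2/4)e^{-22npt^2}$, this happens for all $k$ at once.*

*Proof.* Let $P$ be the law of the sample, and $Q$ its law when $f(0)$ is changed to $-t$. By Cauchy–Schwarz, every event $E$ satisfies
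$$P(E)\ge\frac{Q(E)^2}{\mathbb E_P(dQ/dP)^2}\ge Q(E)^2e^{-22npt^2}.$$

List the examples that are not queries by distance from the origin, with ties broken by index. Every unsampled query ranks them in this order, ahead of all sampled queries. Let $E_1$ be the event that all partial sums of $2Y-1$ along the list are negative. Let $E_2$ be the event that the list contains more than $n/2$ zeros. On $E_1\cap E_2$ every vote is 0. This follows from $E_1$ for $k$ up to the length of the list, and from $E_2$ for larger $k$.

Under $Q$, given the locations, the partial sums are dominated by a walk with up-probability $1/2-t$. Such a walk stays negative forever with probability $2t$. Both events are decreasing in the labels, and $Q(E_2)\ge1/4$. Harris's inequality, applied given the locations, yields $Q(E_1\cap E_2)\ge t/2$.

For a single $k$, let $E_1$ require only that the $k$th partial sum be negative, if it exists. This has conditional probability at least $1/4$, so $Q(E_1\cap E_2)\ge1/16$. ∎

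For Theorem 2, take $t=\Delta$. Give the queries equal masses totaling $1/4$, with $\eta=1$, and put mass $3/4-p$ at $e_0/10$, with $\eta=0$. The two atoms on the axis have $r_p=0$ and are interior. A query has $r_p\le1$, and its unit ball contains no atoms besides itself and the origin, so it too is interior. At least half of the queries are unsampled, and Lemma 8 applies. ∎

### A.4 Proof of Theorem 3

We show that the sampling error can be repaired by shifting the label vector a Euclidean distance of $2\sqrt\ell$. Gaussian noise makes such a repair with probability at least $\delta^2/2$.

**Neighborhoods.** Fix $k\le n/2$. Let $\mathcal X_1$ consist of the support points at which the radius of $B_x$ lies in $[r_{k/2n}(x),r_{2k/n}(x)]$. At such points $\mu(B_x)\ge k/2n$, while the corresponding open ball has mass at most $2k/n$. Let $\mathcal X_2$ consist of the $x\in\mathcal X_1$ for which the number of $X_i$ in $B_x$ is within a factor two of $n\mu(B_x)$.

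A support point lies outside $\mathcal X_2$ only if one of three counts fails:

1. Fewer than $k$ of the $U_i$ lie in $B(x,r_{2k/n}(x))$.
2. At least $k$ of them lie in $B^o(x,r_{k/2n}(x))$.
3. $x\in\mathcal X_1$, but the number of $X_i$ in $B_x$ is off by more than a factor two.

Chernoff's bounds give these events total probability at most $4e^{-k/16}$. By Markov's inequality, with probability at least $1-\delta$,
$$\mu(\mathcal X\setminus\mathcal X_2)\le4e^{\ell-k/16}.\tag{1}$$

**A norm for the error.** Let $kt^2\ge1$, let $m:\mathcal X\to[t,1]$ be measurable, and let
$$\varepsilon\ge\int m\,e^{-km^2/8}\,d\mu.\tag{2}$$
Define
$$\Phi=\Big\{\varphi:\ |\varphi|\le1/\varepsilon,\ \int|\varphi|m\,d\mu\le1\Big\},\qquad\|F\|=\sup_{\varphi\in\Phi}\int\varphi F\,d\mu.$$
This norm is monotone in $|F|$.

A *local kernel* is a measurable function
$$K(x,z)=\frac{1(z\in C_x)}{\max(\mu(C_x),k/2n)},$$
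where $C_x$ is empty or is a ball about $x$ of radius at most $r_{2k/n}(x)$. Put $a_\varphi(z)=\int\varphi(x)K(x,z)\,\mu(dx)$. Since $L^1(\mu)$ is separable and $K$ is bounded, the class $\{a_\varphi\}$ is separable in the uniform norm. The suprema below are therefore measurable.

**Lemma 9.**

*(a) If $\|F\|<c$, then $\int_{|F|\ge cm}m\,d\mu\le\varepsilon$.*

*(b) If a random $F$ satisfies $\mathbb Ee^{\theta F(x)}\le e^{2\theta^2/k}$ for all $x$ and $|\theta|\le k/2$, then $\mathbb E\|F\|\le4$.*

*(c) For a fixed local kernel, the class $\{a_\varphi:\varphi\in\Phi\}$ has Rademacher average at most 4.*

*Proof.* (a) Otherwise, with $E=\{|F|\ge cm\}$, the function $\operatorname{sign}(F)1_E/\int_Em\,d\mu$ lies in $\Phi$ and shows that $\|F\|\ge c$.

(b) We have $\|F\|\le1+\varepsilon^{-1}\int(|F|-m)_+\,d\mu$. Apply $z_+\le e^{\theta z-1}/\theta$ with $\theta=km(x)/4$. Since $km^2\ge1$,
$$\mathbb E(|F|-m)_+\le\frac8{e\,km}\,e^{-km^2/8}\le3m\,e^{-km^2/8}.$$
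Now integrate and use (2).

(c) The average equals $\mathbb E\|F\|$ for $F(x)=n^{-1}\sum_i\zeta_iK(x,X_i)$, where the $\zeta_i$ are independent signs. Write $w=\max(\mu(C_x),k/2n)$. For $|\theta|\le k/2\le nw$,
$$\mathbb Ee^{\theta F(x)}\le\big(1+w(\cosh(\theta/nw)-1)\big)^n\le e^{\theta^2/nw}\le e^{2\theta^2/k},$$
so (b) applies. ∎

**Repairing the labels.** Condition on the $U_i$. Let $K$ be the local kernel with $C_x=B_x$ on $\mathcal X_1$ and $C_x$ empty elsewhere. Define
$$Tv(x)=\frac1n\sum_iK(x,X_i)v_i,\qquad y=(Y_i-\tfrac12)_i,\qquad\bar y=(f(X_i))_i,$$
and let $u(x)=\int K(x,z)f(z)\,\mu(dz)$. On $\mathcal X_1$, the candidate classifier is $1(T(y+G)\ge0)$, and $u(x)=f(B_x)$.

**Lemma 10.** *Take $F^*=T\bar y$. Alternatively, take $F^*=u$ and assume*
$$|a_\varphi|\le2n/\ell\quad\text{for all }\varphi\in\Phi.\tag{3}$$
*With probability at least $1-2\delta$ over the $(X_i,Y_i)$, the noise $G$ has probability at least $\delta^2/2$ of satisfying*
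$$\int_Wm\,d\mu\le\varepsilon,\qquad W=\{x\in\mathcal X_2:|T(y+G)-F^*|\ge32m\}.\tag{4}$$
*Condition (3) holds whenever $kt\ge\ell$.*

*Proof.* The last claim follows from $K\le2n/k$ and $\int|\varphi|\,d\mu\le1/t$.

Given the $X_i$, the set $S=\{v\in\mathbb R^n:\|1_{\mathcal X_2}Tv\|\le8\}$ is closed, convex and symmetric. For $x\in\mathcal X_2$ we have $\sum_i(K(x,X_i)/n)^2\le4/k$. By Lemma 9(b) and Markov's inequality, $\Pr(G\in S)\ge1/2$. By Hoeffding's lemma, the same holds for $y-\bar y$ in place of $G$.

It suffices to find, with probability at least $1-2\delta$, a vector $v$ such that
$$|v|_2\le2\sqrt\ell,\qquad\|1_{\mathcal X_2}(T(y+v)-F^*)\|\le22.\tag{5}$$
Indeed, (I3) then gives $\Pr(G\in v+S)\ge\delta^2/2$. For such $G$ we have $\|1_{\mathcal X_2}(T(y+G)-F^*)\|\le30$, and Lemma 9(a) gives (4).

If $F^*=T\bar y$, apply (I2) to $y-\bar y$ and $S$, given the $X_i$. With probability at least $1-2\delta$, their distance is at most $2\sqrt\ell$. This proves (5).

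Now let $F^*=u$. Write $P$ and $P_n$ for true and empirical means, and set
$$b=2n/\ell,\qquad s=16\sqrt{n/\ell},\qquad\psi_a=a(X)(Y-\tfrac12).$$
Consider first those $a=a_\varphi$ with $Pa^2\le s^2$.

- The $\psi_a$ form a symmetric class with range of length $b$, variance at most $s^2/4$, and Rademacher average at most 2.
- The $a^2$ have range of length $b^2$ and variance at most $b^2s^2$. By the contraction principle, their Rademacher average is at most $8b$.

Two applications of (I1) show that, with probability at least $1-2\delta$, all these $a$ satisfy
$$(P_n-P)\psi_a\le8+\tfrac{16}{\sqrt2}+\tfrac83\le22,\qquad(P-P_n)a^2\le b\big(32+16\sqrt2+\tfrac83\big)\le\frac{s^2}2.$$

If instead $Pa^2>s^2$, apply these bounds to $sa/\sqrt{Pa^2}$, which is again of the form $a_\varphi$. We obtain $Pa^2\le2P_na^2$, and hence
$$(P_n-P)\psi_a\le\frac{22\sqrt{Pa^2}}s\le\frac{2\sqrt\ell}n\Big(\sum_ia(X_i)^2\Big)^{1/2}.$$
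In either case,
$$\min_{|v|_2\le2\sqrt\ell}\Big[(P_n-P)\psi_{a_\varphi}+\frac1n\sum_iv_ia_\varphi(X_i)\Big]\le22.$$

The bracket equals $\int\varphi\,(T(y+v)-u)\,d\mu$. It is affine in $v$, and it depends on $\varphi$ through $n+1$ linear functionals that are bounded on the convex set $\Phi$. The finite-dimensional minimax theorem therefore gives one $v$ that works for all $\varphi$. This proves (5). ∎

**Selecting a candidate.** Under the margin condition, $\mu(h\ne g)\le Cs^\beta+\mathcal E(h)/2s$ for every $s>0$. Hence
$$\mu(h\ne g)\le c\,\mathcal E(h)^{\beta/(\beta+1)}.\tag{6}$$

**Lemma 11.** *Condition on the first two parts of the sample. Suppose each round has probability at least $\delta^2/2n$ of producing a candidate with $\mathcal E\le\epsilon_o$. Let $\Lambda=\ln(n/\delta)/n$. With probability at least $1-2\delta$,*
$$\mathcal E(\widehat h)\le\epsilon_o+c\sqrt\Lambda,$$
*and under the margin condition also $\mathcal E(\widehat h)\le2\epsilon_o+c\Lambda^{(\beta+1)/(\beta+2)}$.*

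*Proof.* We may assume $\Lambda\le1$. Let $J=\lceil2n/\delta^3\rceil$. Except with probability $e^{-1/\delta}\le\delta$, some round $j^*\in(J,2J]$ has $\mathcal E(h_{j^*})\le\epsilon_o$.

Condition on all the candidates. For $i<j$, let $D=\mu(h_i\ne h_j)$. By Bernstein's inequality, except with probability $4j^{-3}$, both $\widehat R(h_i)-\widehat R(h_j)$ and $\widehat D$ are within $\sqrt{2D\lambda_j}+\lambda_j$ of their means. A union bound over $j>J$ and $i<j$ costs at most $4/J\le\delta$.

On the resulting event, $D\le2\widehat D+4\lambda_j$ and $\widehat D\le3D/2+2\lambda_j$. The replacement threshold thus lies between $\sqrt{2D\lambda_j}+\lambda_j$ and $3\sqrt{D\lambda_j}+7\lambda_j$. In particular, every replacement after round $J$ lowers the true risk. Moreover, the incumbent $h$ after round $j^*$ satisfies
$$\mathcal E(h)\le\epsilon_o+c\sqrt{\mu(h\ne h_{j^*})\Lambda}+c\Lambda.$$
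This gives the first bound. If $\mathcal E(h)>2\epsilon_o$, then (6) turns it into
$$\mathcal E(h)\le c\sqrt{\mathcal E(h)^{\beta/(\beta+1)}\Lambda}+c\Lambda,$$
which gives the second. ∎

To finish Theorem 3, assume $\Delta\le1/2$, since otherwise $\partial_{p,\Delta}=\mathcal X$. Take $m\equiv t=\Delta/32$, $\varepsilon=te^{-kt^2/8}$ and $F^*=u$. Then $kt^2\ge1$ and $kt\ge\ell$, and (4) gives $\mu(W)\le\gamma/2$. Since $t\le1/64$, the right side of (1) is at most $4e^{-k/32}\le\gamma/2$.

A candidate satisfying (4) agrees with $g$ on $\mathcal X_2\setminus(W\cup\partial_{p,\Delta})$. Each round draws our value of $k$ with probability $1/n$. So Lemma 11 applies with $\epsilon_o=\mu(\partial_{p,\Delta})+\gamma$. The failure probabilities sum to $5\delta$. ∎

### A.5 Proof of Theorem 5: upper bounds

By (6), it is enough to bound the excess risk. Dividing $n$ by three or $\delta$ by seven changes only constants.

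In each case we choose $t\ge(4/n)^{\alpha/(2\alpha+1)}$ and aim for excess risk $O(t^{\beta+1})$. We may assume $t\le1/100$. Set $k=\lfloor nt^{1/\alpha}/2\rfloor$, so that
$$k\ge nt^{1/\alpha}/4\ge t^{-2},\qquad(2k/n)^\alpha\le t.$$
Let $c_o=\max(200,2L)$. The set $\{|f|\le c_ot\}$ contributes $O(t^{\beta+1})$ to any excess risk.

**The rule $\widehat h$ in a general space.** Take $m=\max(t,|f|/200)$. Splitting according to $2^it\le m<2^{i+1}t$ gives
$$\int me^{-km^2/8}d\mu\le\sum_{i\ge0}2^{i+1}t\,e^{-4^i/8}\,C(200\cdot2^{i+1}t)^\beta=O(t^{\beta+1}).\tag{7}$$
So we may take $\varepsilon=ct^{\beta+1}$ with $c\ge1$. Use $F^*=u$ for $\mathcal P_{\rm avg}$ and $F^*=T\bar y$ for $\mathcal P_{\rm pt}$.

Let $x\in\mathcal X_2$ have $|f(x)|>c_ot$. In the first class, $|u(x)-f(x)|\le Lt\le|f(x)|/2$. In the second, the same bound holds for $|f(X_i)-f(x)|$ at every $X_i\in B_x$, and the weights $K(x,X_i)/n$ sum to at least $1/2$. Either way, $F^*(x)$ has the sign of $f(x)$ and
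$$|F^*(x)|\ge|f(x)|/4>32m(x).$$
A candidate can therefore err at $x$ only if $x\in W$. Under (4), its excess risk is at most
$$O(t^{\beta+1})+400\varepsilon+\mu(\mathcal X\setminus\mathcal X_2).$$

If $k\ge32\ell$, then (1) bounds the last term by $4e^{-1/(32t^2)}=O(t^{\beta+1})$. For $\mathcal P_{\rm pt}$, it suffices to require $t\ge(128\ell/n)^\alpha$. For $\mathcal P_{\rm avg}$, require $t\ge(4\ell/n)^{\alpha/(\alpha+1)}$. This gives $kt\ge\ell$, and hence both (3) and $k\ge32\ell$.

Lemma 11 adds a term of order $((\ell+\ln n)/n)^{(\beta+1)/(\beta+2)}$. When $\alpha\beta<1$ we have $1/(\beta+2)>\alpha/(2\alpha+1)$, so the contribution of $\ln n$ is absorbed. This proves the first two rows for $\alpha\beta<1$.

**The rule $\widehat h$ in $\mathbb R^d$.** We recall Stone's argument. Cover $\mathbb R^d\setminus\{z\}$ by $\gamma_d$ cones with vertex $z$ and angular diameter below $\pi/3$. Within one cone, $|x'-z|\le|x-z|$ implies $|x-x'|<|x-z|$. Consequently
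$$\mu\{x\ne z:\mu(B^o(x,|x-z|))\le2k/n\}\le2\gamma_dk/n.$$
Every local kernel thus satisfies $\int K(x,z)\,\mu(dx)\le\Gamma:=1+4\gamma_d$, where the 1 accounts for $x=z$.

Require $t\ge(\Gamma\ell/n)^{1/(\beta+2)}$. Then $|a_\varphi|\le\Gamma/\varepsilon\le n/\ell$, which gives (3).

It remains to replace (1). Each of the three counts in Section A.4 corresponds to a local kernel $K$, and its failure at $x$ forces $|F(x)|\ge1/2$ for $F(x)=(P_n-P)K(x,\cdot)$. Use the norm with $m\equiv1/100$ and $\varepsilon=ct^{\beta+1}$. This satisfies (2) for large $c$, since $k\ge t^{-2}$. Now $|a_\varphi|\le n/\ell$ and $P|a_\varphi|\le100$, so $Pa_\varphi^2\le100n/\ell$. By (I1) and Lemma 9(c), with probability at least $1-\delta$,
$$\|F\|\le16+\sqrt{200}+8/3<50.$$
Lemma 9(a), applied to the three kernels, gives $\mu(\mathcal X\setminus\mathcal X_2)\le300\varepsilon$ with probability at least $1-3\delta$. The preceding argument now proves the third row for $\alpha\beta<1$.

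**The $k$-NN rule, for all $\alpha,\beta$.** Take $t=(4\ell/n)^{\alpha/(2\alpha+1)}$, so that $kt^2\ge\ell$. By [CD14, Lemma 19], the expected excess risk at a support point with $|f(x)|>L(2k/n)^\alpha$ is at most
$$e^{-k/8}+4|f(x)|\exp\big(-2k(|f(x)|-L(2k/n)^\alpha)^2\big).$$
On $\{|f|>c_ot\}$ this is at most $\delta\big(e^{-1/(16t^2)}+4|f|e^{-f^2/4t^2}\big)$, whose integral is $O(\delta t^{\beta+1})$ as in (7). Markov's inequality gives $\mathcal E(g_{n,k})=O(t^{\beta+1})$ with probability at least $1-\delta$. This covers every case with $\alpha\beta\ge1$. ∎

### A.6 Proof of Theorem 5: lower bounds

In every construction below, the queries have $|f|=t$ and total mass $w\asymp t^\beta$. Lemma 7 then gives disagreement $ct^\beta$ and excess risk $ct^{\beta+1}$. In each case $t$ is a sufficiently small constant times the stated rate.

**The rate $(\ell/n)^{\alpha/(\alpha+1)}$ for $\mathcal P_{\rm avg}$.** Use the first construction of Section A.2 with $\Delta=t$ and $p=t^{1/\alpha}$, but now set $w=t^\beta/2$ and $f(x_i)=\sigma_it$. The margin condition holds with $C=2^\beta$.

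A ball about $x_i$ containing no atom beyond the shell has average exactly $f(x_i)$. Any larger ball contains both clusters, which cancel. Its average then differs from $f(x_i)$ by at most $2t=2p^\alpha$, and the open ball has mass at least $p$. About a cluster point, the average is exact until the open ball contains the whole cluster, whose mass is at least $1/4$. So $L=\max(2,4^\alpha)$ suffices.

Apply Lemma 7(c) with $q=4t^{1+1/\alpha}$.

**The rate $(\ell/n)^{\alpha/(2\alpha+1)}$ for $\mathcal P_{\rm avg}$, when $\alpha\beta\ge1$.** Let $p=t^{1/\alpha}$, with $p,t\le1/8$. On the line, put mass $t^\beta/2\le p/2$ at the query $0$ and mass $p$ at each of $\pm2$. Split the rest equally between $\pm3$. For $\sigma=\pm1$, set
$$f(0)=\sigma t,\qquad f(\pm2)=\pm\tfrac14+\sigma t,\qquad f(\pm3)=\pm\tfrac14.$$
The margin condition holds with $C=8^\beta$.

About $0$, the average is exact for $r<3$. It is within $t=p^\alpha$ of the central value for larger balls about $0$, and for balls of radius below 2 about $\pm2$. In both cases the open ball has mass at least $p$. In all remaining cases the open ball has mass at least $1/4$. So $L=4^\alpha$ suffices.

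The laws of the two samples have divergence at most $100npt^2$. Apply Lemma 7(b).

**Completing a distribution when $\alpha\beta\le1$.** The remaining constructions need a smooth way to use up the unassigned mass. Let $t\le1/4$, and put
$$a=(1-2^{-1/\alpha})/16,\qquad p=at^{1/\alpha}\le t^\beta/16.$$
Start with a finite *core* in the half-space $\langle x,e_0\rangle\le0$, of mass at most $t^\beta/4$, on which $|f|=t$. Choose $J$ with $1/4<2^Jt\le1/2$. For some $\theta>0$, add atoms $y_j=j\theta e_0$, $1\le j\le J$, with $f(y_j)=-2^jt$. For $j<J$, give $y_j$ mass $a(2^jt)^{1/\alpha}$. These masses sum to at most $1/16$. The rest, at least $11/16$, goes to $y_J$.

**Lemma 12.** *Suppose $\mu(B^o(x,\rho(x,x')))\ge p$ whenever $x$ is in the core, $x'$ is in the support, and $f(x')\ne f(x)$. Then the distribution lies in $\mathcal P_{\rm pt}$ with $L=4a^{-\alpha}$ and $C=4^\beta$.*

*Proof.* For $t\le s\le1/4$ we have $\mu(|f|\le s)\le t^\beta/4+s^{1/\alpha}/16\le s^\beta$. Other values of $s$ are immediate.

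Give the core level 0 and $y_j$ level $j$. Suppose $f(x)\ne f(x')$, and let $j$ be the larger of the two levels. Then $|f(x)-f(x')|\le2^{j+1}t$. It suffices to show that $B^o(x,\rho(x,x'))$ has mass at least $a(2^{j-1}t)^{1/\alpha}$. If $x=y_j$, the ball contains $y_j$. If $x'=y_j$ with $j\ge2$, it contains $y_{j-1}$. Otherwise $x$ is in the core and $j\le1$, and the hypothesis applies. ∎

The hypothesis is automatic at atoms of mass at least $p$. We use three cores, of which the first two fit on the line.

**The rate $n^{-\alpha/(2\alpha+1)}$.** Take $\lfloor t^\beta/4p\rfloor$ queries of mass $p$, with $f(x_i)=\sigma_it$. Flipping one sign has divergence at most $22npt^2$. Apply Pinsker's inequality and Lemma 7(a).

**The rate $(\ell/n)^{1/(\beta+2)}$.** Take one query of mass $t^\beta/4$, with $f=\sigma t$. The divergence is at most $6nt^{\beta+2}$. Apply Lemma 7(b).

**The rate $(\ell/n)^\alpha$.** Let $M=2n$. In a copy of $\mathbb R^M$ orthogonal to $e_0$, take queries $x_i=\sqrt M\,e_i$ of total mass $t^\beta/8$, with $f(x_i)=\sigma_it$. Add keys at $\pm\sigma$, of mass $p$ each, with $f(\pm\sigma)=\pm t$.

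The squared distance between queries is $2M$, and that from $x_i$ to the key $s\sigma$ is $2M-2s\sigma_i\sqrt M$. For large $\theta$, the unique nearest atom to $x_i$ is therefore the key with the same value of $f$. So Lemma 12 applies. Use Lemma 7(c) with $q=2p$.

Since $\mathcal P_{\rm pt}\subset\mathcal P_{\rm avg}$, these five rates give every lower bound in the table. ∎

### A.7 Proof of Theorem 6

The upper bound is in Section A.5. If $\alpha\beta\ge1$ or $\delta>2^{-11}$, the lower bound follows from Theorem 5.

Otherwise, take as core the origin, with mass $p=at^{1/\alpha}$, and the queries of Section A.3, with equal masses totaling $t^\beta/8$. Set $f=t$ on the core and $\theta=1/(10J)$. Each query is closer to the origin than to any $y_j$, so Lemma 12 applies. An example equals $(y_J,0)$ with probability at least $\frac{11}{16}\cdot\frac34>\frac12$, so Lemma 8 applies too.

Choose $t=c(\ell/n)^{\alpha/(2\alpha+1)}$ with $22npt^2\le\ell/4$. For fixed $k$, the excess risk is at least $t^{\beta+1}/8$ with probability at least $2^{-8}\delta^{1/4}>\delta$. The same queries are misclassified for all $k$ with probability at least $t^2\delta^{1/4}/4$. Since $t^2\ge c^2/n$, this exceeds $\delta$ when $\delta\le n^{-2}$ and $n$ is large. ∎

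### A.8 Additional technical facts

The Rademacher average of a class $\mathcal F$ is $\mathcal R=\mathbb E\sup_{\psi\in\mathcal F}n^{-1}\sum_i\zeta_i\psi(Z_i)$, where the $Z_i$ are i.i.d. and the $\zeta_i$ are independent uniform signs.

**(I1)** [BBM05, Theorem 2.1]. Suppose the functions in $\mathcal F$ take values in a common interval of length $b$ and have variance at most $V$. With probability at least $1-e^{-\ell}$,
$$\sup_{\psi\in\mathcal F}(P-P_n)\psi\le4\mathcal R+\sqrt{\frac{2V\ell}n}+\frac{4b\ell}{3n}.$$

**(I2)** Talagrand's convex distance inequality [BLM13, Chapter 7]. Suppose $\xi$ has independent coordinates, each confined to an interval of length 1, and $S\subset\mathbb R^n$ is closed and convex. Then
$$\Pr(\xi\in S)\,\Pr(\operatorname{dist}(\xi,S)\ge r)\le e^{-r^2/4}.$$

**(I3)** For a symmetric Borel set $S$ and $G\sim N(0,I_n)$, a change of variables gives
$$\Pr(G\in v+S)=e^{-|v|_2^2/2}\,\mathbb E\big[1_S(G)\cosh\langle v,G\rangle\big]\ge e^{-|v|_2^2/2}\Pr(G\in S).$$
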